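# From random actions to short paths in one step of policy improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Many goal-reaching methods collect data with a random policy, estimate its value or imitate it in hindsight, and then improve it once. How much this single step can shorten the route to a goal has remained unclear. Existing analyses show that it does no harm, or assume that it suffices.

We give a sharp worst-case answer for deterministic environments whose moves can be undone. Let $H$ be the effective horizon. Hindsight imitation, greedy improvement, and softmax improvement at every temperature can all need $\Omega(H/\log^2 H)$ steps to reach a goal three steps away. A parameter-free rule, which subtracts the discounted behavior policy from the hindsight policy, needs at most $(\sqrt H+1)\log(e/M)$ expected steps, where $M$ is the probability of drawing that goal in hindsight. No policy improves on the square root in general. The rule is within a logarithmic factor of shortest paths, on average, on bounded-degree Cayley graphs. A smoothed version can be learned from $O(H^{3/2}\log|\Pi|)$ relabeled samples, given any class $\Pi$ that contains the hindsight policy.

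## 1 Introduction

A random trajectory is a successful demonstration of how to reach its own endpoint. This observation underlies goal-conditioned supervised learning [11] and puzzle solvers trained on random scrambles [17]. Such training performs one step of policy improvement, and one step is often effective. It is competitive on offline benchmarks [1], and acting greedily on the value of the random policy is optimal in many deterministic benchmarks [13]. To our knowledge, however, no general result shows that one step yields a policy substantially faster than its data.

We settle what one step can guarantee in reversible environments, a class that includes mazes, sliding-tile puzzles and permutation puzzles. The answer depends on how values are converted into action probabilities. Our main tool is a change of clock under which the value function becomes a left eigenvector of the improved dynamics (Lemma 4.3). We obtain three main results.

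First, Theorems 3.1 and 3.2 show that the standard conversions can need nearly $H$ steps, even with exact values and a temperature tuned to the environment. Second, Theorem 4.2 shows that weighting actions by their increase in value replaces $H$ with $\sqrt H$ from every starting state. This bound is tight (Proposition 4.6). Without discounting, it turns an expected hitting time $h$ on $n$ states into at most $\sqrt{h(1+\log n)}$. Third, Theorem 4.9 shows that the speed-up survives estimation error measured only on the training distribution.

**One-step and hindsight methods:** The guarantee in [11] concerns arrival at the goal at the end of an episode, rather than the length of the route. Normalized outcome conditioning [7] and guidance [9] are known not to decrease the return of the behavior policy. The sample bounds of [13] assume that greedy action becomes optimal after a few value iterations. In contrast, we derive a polynomial speed-up from a property of the dynamics.

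**Offline goal-conditioned learning:** Near-optimality is known under realizability and coverage of an optimal policy [21]. The method of [19] recovers shortest paths under assumptions on dynamics and coverage, using the optimal value function of a shaped reward. Our guarantee is on path length, and it needs one supervised fit, no dynamic programming, and no coverage of an optimal policy.

**Flows and random walks:** The Carne–Varopoulos bound [4, 18] implies that short paths to likely endpoints of a reversible walk exist. We show that a local rule finds them. Following an acyclic flow at random is classical [14], and positive-part jump rates, with optional added noise, appear in discrete generative models [3, 20]. Bounding displacement by entropy is also standard [6]. The flow estimate in Theorem 4.8 is a case of the localization of electrical flows [12, 16], and we claim no novelty for it. Our contributions are the bound for every start, the lower bounds, and the learning guarantee.

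## 2 Goal reaching in reversible environments

### 2.1 Definition of a reversible environment

There are $n\ge2$ states, each with finitely many actions. Action $a$ leads deterministically from $x$ to a state written $xa$. A known behavior policy $\pi_0$ gives positive probability to every action and has transition matrix $P(x,y)=\sum_{a:\,xa=y}\pi_0(a|x)$.

**Definition 2.1** (Reversible environment). *The environment is reversible if $P$ is symmetric and irreducible.*

Two examples, both with uniform $\pi_0$, will recur.

1. A *grid maze* has four actions, and a move blocked by a wall leaves the state unchanged.
2. A *Cayley environment* has a finite group as its state space. Its actions multiply on the right by the elements of a symmetric generating set of size $A$.

Fix a nonempty goal set $G$. Let $T$ be the number of steps taken to reach it, and $d(s,G)$ the least possible number from $s$. For a discount $\gamma\in(0,1)$, the horizon is $H=\gamma/(1-\gamma)$. The value of the behavior policy is $V(x)=\mathbb E^{\pi_0}_x[\gamma^T]\in(0,1]$. It is the unique solution of

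$$V=1\ \text{ on }G,\qquad PV-V=V/H\ \text{ off }G. \tag{1}$$

Our bounds involve two logarithmic quantities,

$$\rho(s)=\log\frac1{V(s)},\qquad \Lambda(s)=1+\log\frac{\sum_xV(x)}{V(s)}.$$

They satisfy $\rho\le\Lambda\le1+\log n+\rho$.

### 2.2 One-step policies

The usual one-step improvements belong to the softmax family

$$\pi_\lambda(a|x)\propto\pi_0(a|x)\exp\big(\lambda\,\varphi(V(xa))\big),\qquad\lambda\in[0,\infty]. \tag{2}$$

The choice $\varphi(v)=v$ gives advantage weighting [15], and $\varphi(v)=\log v$ gives guidance [9]. In both cases $\lambda=\infty$ is the *greedy policy*. Taking $\varphi=\log$ and $\lambda=1$ gives the *hindsight policy*

$$\pi^{\rm hs}(a|x)=\gamma\,\pi_0(a|x)V(xa)/V(x).$$

This policy can be learned by supervised learning. Draw $x$ uniformly and run $\pi_0$, stopping before each step with probability $1-\gamma$, so that the mean length is $H$. Let $g$ be the last state and $a$ the first action, if there is one. We call $(x,a,g)$ a *relabeled sample*. The law of $g$ given $x$ is $M(x,\cdot)$, where

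$$M=(1-\gamma)\sum_{t\ge0}\gamma^tP^t=\big(I+H(I-P)\big)^{-1}.$$

**Lemma 2.2.** *The goal $g$ is uniform. Given $g$, the start has law $\nu_g=M(\cdot,g)$, which is proportional to the value $V$ for $G=\{g\}$ and satisfies*

$$H(I-P)\nu_g=1_g-\nu_g. \tag{3}$$

*Given $(x,g)$ with $x\ne g$, the action has law $\pi^{\rm hs}(\cdot|x,g)$.*

*Proof.* The matrix $M$ is symmetric and stochastic, which gives the laws of $g$ and $x$. Its definition gives (3). The strong Markov property gives $M(x,g)=V(x)M(g,g)$. Finally, the probability from $x$ of first action $a$ and endpoint $g$ is $\gamma\pi_0(a|x)M(xa,g)$. □

In particular, $\Lambda(s)=\log(e/M(s,g))$ for a single goal.

## 3 Degeneracy of softmax improvement

By (1), a greedy step raises $\log V$ by at least $\log(1/\gamma)\ge1/(H+1)$. By Jensen's inequality, a hindsight step does so in expectation. Both policies therefore satisfy

$$\mathbb E_s[T]\le(H+1)\rho(s). \tag{4}$$

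For constant $\rho$, this is of the same order as the length of a training trajectory. We show that the family (2) cannot guarantee much more.

### 3.1 No temperature shortens the horizon

**Theorem 3.1.** *There is a constant $c>0$ with the following property. For every large $H$, some reversible environment with $n\le H$ has a single goal $g$ and a start $s$ such that $V(s)=1/4$, $d(s,g)=3$, and*

$$\mathbb P^{\pi_\lambda}_s\big(T>cH/\log^2H\big)\ge1/2$$

*for both choices of $\varphi$ and all $\lambda\in[0,\infty]$.*

*Proof.* The environment is a chain of stages, each with an exit to the goal. A rare action with slightly higher value bypasses each exit. Any temperature sharp enough to cross a stage quickly also selects its bypass. The value differences shrink along the chain, so each temperature either meets stages that it crosses slowly or traverses the whole chain. See Section S1 for the full proof. □

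### 3.2 Greedy and hindsight policies are slow in a maze

For the two most common rules, (4) is tight even with uniform behavior on a grid.

**Theorem 3.2.** *For every large $H$, some grid maze with $n\le H^{3/2}$ has a goal set $G$ and a start $s$ with $V(s)\ge1/5$ and $d(s,G)\le2\sqrt H$, from which the greedy policy takes at least $\lfloor H/128\rfloor$ steps and the hindsight policy takes at least $H/40$ expected steps.*

*Proof.* The maze is a comb with a goal at the tip of each tooth. We choose the tooth lengths so that moving along the spine always gains slightly more value than entering a tooth. See Section S2 for the full proof. □

## 4 The residual policy

We replace the exponential weights in (2) with weights linear in the gain. Write $z_+=\max(z,0)$.

**Definition 4.1** (Residual policy). *For $x\notin G$, let*

$$\pi^+(a|x)\ \propto\ \pi_0(a|x)\big(V(xa)-V(x)\big)_+\ \propto\ \big(\pi^{\rm hs}(a|x)-\gamma\pi_0(a|x)\big)_+.$$

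The weights in the last expression sum to at least $1-\gamma$, so the policy is well defined. That expression also shows that $\pi^+$ can be computed from the hindsight policy without a model.

### 4.1 Speed

**Theorem 4.2.** *In every reversible environment, for every discount, goal set $G$, and start $s\notin G$,*

$$\mathbb E^{\pi^+}_s[T]\le\sqrt{H\rho(s)\Lambda(s)}+\rho(s).$$

*For a single goal $g$, this is at most $(\sqrt H+1)\log(e/M(s,g))$.*

The proof has three steps: we run the policy on a different clock, bound the arrival time on that clock, and convert back to a number of moves.

**(1) Changing the clock:** For $x\notin G$, put

$$w(x,y)=\big(V(y)/V(x)-1\big)_+,\qquad R(x)=\sum_yP(x,y)w(x,y).$$

Consider the continuous-time chain that jumps from $x$ to $y$ at rate $P(x,y)w(x,y)$ until it enters $G$, at time $\zeta$. Its sequence of states has the law induced by $\pi^+$, so $T$ is its number of jumps. Each jump strictly increases $V$, and hence $T\le n$.

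**(2) Bounding the arrival time:** This is the only step that uses the symmetry of $P$.

**Lemma 4.3.** *Let $\mathcal L$ be the generator of this chain, restricted to the complement of $G$. On that set, $V\mathcal L=-V/H$. Consequently $\mathbb E_s[\zeta]\le H\Lambda(s)$.*

*Proof.* For $y\notin G$,

$$(V\mathcal L)(y)=\sum_{x\notin G}P(x,y)\big(V(y)-V(x)\big)_+-\sum_xP(y,x)\big(V(x)-V(y)\big)_+.$$

The first sum may be extended to all $x$, since $V$ is maximal on $G$. By symmetry of $P$ and the identity $z_+-(-z)_+=z$, the right side equals $V(y)-PV(y)=-V(y)/H$.

It follows that $Ve^{t\mathcal L}=e^{-t/H}V$. Summing the coordinates gives

$$V(s)\,\mathbb P_s(\zeta>t)\le\sum_{x\notin G}V(x)\,\mathbb P_x(\zeta>t)=e^{-t/H}\sum_{x\notin G}V(x).$$

Thus $\mathbb P_s(\zeta>t)\le\min\{1,e^{\Lambda(s)-1-t/H}\}$, which integrates to $H\Lambda(s)$. □

**(3) Counting the moves:** Frequent jumps force a rapid rise in $\log V$, whose total rise is only $\rho(s)$.

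*Proof of Theorem 4.2.* Let $o(x)$ be the expected time spent at $x\notin G$. Then $\mathbb E\zeta=\sum_xo(x)$ and $\mathbb ET=\sum_xo(x)R(x)$. The expected number of jumps from $x$ to $y$ is $o(x)P(x,y)w(x,y)$, and each raises $\log V$ by $\log(1+w(x,y))$. The function $\Phi(z)=z\log(1+z)$ is convex on $[0,\infty)$, so

$$\rho(s)=\sum_{x\notin G}\sum_yo(x)P(x,y)\,\Phi(w(x,y))\ \ge\ \mathbb E\zeta\cdot\Phi\Big(\frac{\mathbb ET}{\mathbb E\zeta}\Big)\ \ge\ \frac{(\mathbb ET)^2}{\mathbb E\zeta+\mathbb ET}.$$

The last step uses $\log(1+z)\ge z/(1+z)$. Solving the quadratic inequality gives $\mathbb ET\le\sqrt{\rho(s)\mathbb E\zeta}+\rho(s)$, and Lemma 4.3 gives the first claim. The second follows from $\rho\le\Lambda$. □

**Corollary 4.4** (No discount). *Let $h(x)=\mathbb E_x^{\pi_0}[T]$. The policy proportional to $\pi_0(a|x)(h(x)-h(xa))_+$ satisfies $\mathbb E_s[T]\le\sqrt{h(s)(1+\log n)}$.*

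*Proof.* As $H\to\infty$, we have $H(1-V)\to h$. Since $h-Ph=1$ off $G$, the stated policy is well defined and is the limit of $\pi^+$. All these policies have $T\le n$, so their expected hitting times converge. Finally, $H\rho\to h$, $\rho\to0$, and $\Lambda\to1+\log n$. □

For a single goal, $h$ can be of order $n$ even when the walk mixes rapidly. A finite horizon then gives a much better bound. Let $1/t_{\rm rel}$ be the smallest nonzero eigenvalue of $I-P$.

**Corollary 4.5.** *For all $s$ and $g$, we have $M(s,g)\ge(2n)^{-1-t_{\rm rel}/H}$. With $H=t_{\rm rel}$, the residual policy reaches any goal from any start in at most $(\sqrt{t_{\rm rel}}+1)\log(4en^2)$ expected steps.*

*Proof.* Each entry of $e^{-t(I-P)}$ is within $e^{-t/t_{\rm rel}}$ of $1/n$, and so is at least $1/(2n)$ for $t\ge t_{\rm rel}\log(2n)$. Insert this into $M=\int_0^\infty e^{-z}e^{-Hz(I-P)}dz$ and apply Theorem 4.2. □

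### 4.2 Optimality

No policy, even one given the full model, improves on Theorem 4.2 by more than a constant in general.

**Proposition 4.6.** *For positive integers $k$ and $r\le2^k$, and every $H\ge r^2$, some reversible environment with $n\le r2^{k+1}$ has*

$$d(s,G)=rk\ \ge\ \tfrac1{14}\Big(\sqrt{H\rho(s)\Lambda(s)}+\rho(s)\Big).$$

*Proof.* Replace each edge of a binary tree of depth $k$ by a path of $r$ edges. Add loops so that every state has three equally likely actions. Let $s$ be the root and $G$ the leaves.

There are $c_j=2^{\lfloor j/r\rfloor+1}$ edges between levels $j$ and $j+1$, and at most $2rc_j$ states at levels up to $j$. Summing $h-Ph=1$ over these states gives $(c_j/3)(h_j-h_{j+1})\le2rc_j$. Hence $h(s)\le6r^2k$. Jensen's inequality gives $H\rho(s)\le h(s)$, so $\rho(s)\le6k$ and $\Lambda(s)\le10k$. The expression in parentheses is at most $\sqrt{60}\,rk+6k$. □

Taking $H=r^2k$ gives $\rho(s)\le6$ and a distance of order $\sqrt{H\log n}$, so the logarithm is needed. Reversibility is also needed. On a directed cycle with $\lceil H\rceil$ states, $\rho\le1$ everywhere, yet the goal can be $\lceil H\rceil-1$ steps away.

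We next average over relabeled pairs. For use in Section 4.3, we allow a smoothing parameter $\tau\in[0,1]$. Given a distribution $p$ on the actions at $x$, set

$$r_\tau[p](a)=\tau p(a)+(1-\tau)\big(p(a)-\gamma\pi_0(a|x)\big)_+,$$

and let ${\rm Res}_\tau[p]$ be its normalization. Thus ${\rm Res}_0[\pi^{\rm hs}]=\pi^+$ and ${\rm Res}_1[\pi^{\rm hs}]=\pi^{\rm hs}$. For a goal $g$, let $Z_g(x)$ be the total mass of $r_\tau[\pi^{\rm hs}(\cdot|x,g)]$, and define

$$B_g=H\sum_{x,y}P(x,y)\big(\nu_g(y)-\nu_g(x)\big)_+.$$

**Lemma 4.7.** *Run ${\rm Res}_\tau[\pi^{\rm hs}]$ from a start drawn from $\nu_g$. The expected number of visits to $x\ne g$ before time $T$ is at most $(H+1)\nu_g(x)Z_g(x)$. Moreover,*

$$\mathbb E[T]\le\tau H+B_g,\qquad B_g\le\sqrt{H\log(n)/2}.$$

*Proof.* Write $\nu=\nu_g$, let $K$ be the transition matrix of the policy, and put $u(x)=(H+1)\nu(x)Z_g(x)$. For all $x,y$, define

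$$J(x,y)=HP(x,y)\big[\tau\nu(y)+(1-\tau)(\nu(y)-\nu(x))_+\big].$$

Then $u(x)K(x,y)=J(x,y)$ for $x\ne g$, and $J(x,y)-J(y,x)=HP(x,y)(\nu(y)-\nu(x))$. For $y\ne g$, equation (3) gives

$$u(y)-\sum_{x\ne g}u(x)K(x,y)\ge\sum_x\big(J(y,x)-J(x,y)\big)=H(P\nu-\nu)(y)=\nu(y).$$

Restricting to states other than $g$, we have $u\ge\nu+uK$. Iteration gives $u\ge\sum_t\nu K^t$, which is the bound on visits. Summing it gives $\mathbb ET\le\sum_{x,y}J(x,y)\le\tau H+B_g$.

Finally, $B_g/H$ is the total variation distance between the laws $\nu(x)P(x,y)$ and $\nu(y)P(x,y)$ on pairs. By (3), their relative entropy is

$$\sum_x(\nu-P\nu)(x)\log\nu(x)=\frac1H\Big(\log\nu(g)-\sum_x\nu(x)\log\nu(x)\Big)\le\frac{\log n}H.$$

Pinsker's inequality completes the proof. □

On groups, the residual policy can be compared with shortest paths in each individual environment.

**Theorem 4.8.** *In every Cayley environment and for every discount,*

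$$\mathbb E^{\pi^+}_{s\sim\nu_g}[T]\le B_g\le2\sqrt A\,\log(n)\ \mathbb E_{s\sim\nu_g}[d(s,g)].$$

*Proof.* We express $\nu_g$ through the heat kernel and bound its gradient by entropy production. See Section S3 for the full proof. □

### 4.3 Robustness

One might try to make (4) small by choosing a short horizon. The data would then contain almost no distant goals, since Theorem 4.2 implies $M(s,g)\le\exp(1-d(s,g)/(\sqrt H+1))$. We therefore want to learn a fast policy from long trajectories. This is possible because, by Lemma 4.7, the visits of the improved policy are controlled by the training distribution.

Let $D(p,q)=1-\sum_a\sqrt{p(a)q(a)}$ be the squared Hellinger distance. For a goal-conditioned policy $\pi$, define its error on a relabeled pair $(x,g)$ by

$${\rm err}(\pi)=\mathbb E\big[1_{x\ne g}\,D\big(\pi^{\rm hs}(\cdot|x,g),\pi(\cdot|x,g)\big)\big].$$

Let $B\le\sqrt{H\log(n)/2}$ be the average of $B_g$ over goals.

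**Theorem 4.9.** *Let $\widehat\pi$ be any goal-conditioned policy, $\tau\in(0,1]$, and $t$ a positive integer. On a fresh relabeled pair, the policy ${\rm Res}_\tau[\widehat\pi]$ satisfies*

$$\mathbb P(T>t)\le\frac{\tau H+B}{t}+6\sqrt{\frac{(H+1)\,{\rm err}(\widehat\pi)}{\tau}}.$$

*Proof.* The map ${\rm Res}_\tau$ enlarges the error at $x$ by a factor of at most $2/(\tau Z_g(x))$. The factor $Z_g(x)$ cancels against the bound on visits, and a change of measure concludes. See Section S4 for the full proof. □

**Corollary 4.10.** *Let $H\ge1$ and $\xi,\delta\in(0,1)$. Let $\Pi$ be a finite class of goal-conditioned policies containing $\pi^{\rm hs}$. Draw*

$$N\ge288\,H^{3/2}\xi^{-2}\log(|\Pi|/\delta)$$

*independent relabeled samples, and let $\widehat\pi\in\Pi$ maximize the likelihood of those with $x\ne g$. With probability at least $1-\delta$, the policy ${\rm Res}_{1/\sqrt H}[\widehat\pi]$ reaches a fresh relabeled goal within $\lceil2(\sqrt H+B)/\xi\rceil$ steps with probability at least $1-\xi$.*

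*Proof.* We use the standard Hellinger analysis of maximum likelihood, as in [8]. For $\pi\in\Pi$, the square root of its likelihood ratio against $\pi^{\rm hs}$ has mean $(1-{\rm err}(\pi))^N$. The ratio is therefore at least one with probability at most $e^{-N\,{\rm err}(\pi)}$. A union bound gives ${\rm err}(\widehat\pi)\le\log(|\Pi|/\delta)/N$ with probability at least $1-\delta$. Each term in Theorem 4.9 is then at most $\xi/2$. □

The smoothing plays a role similar to that of the corrector in probability-flow samplers [5]. If $H\ge t_{\rm rel}\log(2n)$, then $M\ge1/(2en)$ by Corollary 4.5. The guarantee then extends to independent uniform starts and goals, with failure probability at most $2e\xi$.

## 5 Conclusion

In reversible environments, one step of policy improvement can reduce the horizon to its square root, up to logarithmic factors, and no policy can do better in general. Softmax improvement does not attain this rate at any temperature, while subtracting the behavior policy does. A smoothed version retains the rate after a single supervised fit. We have not shown that the sample size $H^{3/2}$ is optimal. Our results also require deterministic dynamics, as do the positive results for return-conditioned learning in [2] up to a small perturbation.

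# Supplementary proofs

## S1 Proof of Theorem 3.1

We prescribe the values first and then choose transition probabilities that produce them. Set

$$L=\lceil\log H\rceil,\qquad m=\Big\lfloor\frac H{240L^2}\Big\rfloor,\qquad\varepsilon_i=\frac1{5iL^2}.$$

The states are $g$ and $x_i,y_i,z_i$ for $1\le i\le m$, with $s=x_1$. The edges are $x_iy_i$, $y_iz_i$, $z_ig$, and, for $i<m$, the bypass $y_ix_{i+1}$. Thus $n\le H$ and $d(s,g)=3$.

**Choosing values:** Put $V(g)=1$, $V(x_1)=1/4$, and

$$V(y_i)=(1+\varepsilon_i)V(x_i),\quad V(z_i)=(1+\varepsilon_i)V(y_i),\quad V(x_{i+1})=(1+\varepsilon_i)^{3L}V(y_i).$$

For large $H$, we have $(3L+2)\sum_i\varepsilon_i\le(3L+2)(1+L)/(5L^2)<\log2$. All values off $g$ therefore lie in $[1/4,1/2]$.

**Choosing transitions:** Orient each edge toward its higher value. Define a flow $F$ by setting $F(y_i,x_{i+1})=V(y_i)$ and requiring that outflow minus inflow equal $V(x)$ at each $x\ne g$. With the convention $V(y_0)=0$, this gives

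$$\begin{aligned}F(x_i,y_i)&=V(x_i)+V(y_{i-1}),\\ F(y_i,z_i)&=F(x_i,y_i)+1_{i=m}V(y_m),\\ F(z_i,g)&=F(y_i,z_i)+V(z_i).\end{aligned}$$

Every flow lies in $[1/4,2]$. On each oriented edge, set

$$P(x,y)=P(y,x)=\frac{F(x,y)}{H\,(V(y)-V(x))}.$$

Edges not meeting $g$ have probability at most $8/(H\varepsilon_m)\le1/6$, and edges meeting $g$ have probability at most $4/H$. Put the remaining mass on loops. This is possible at $g$ because $4m/H<1$. Every other state has at most three edges, so its loop has probability at least $1/2$.

Use one action for each edge and one for the loop. The balance condition on $F$ is exactly (1), so $V$ is the value function. We also have

$$P(x_i,y_i)\le\frac8{H\varepsilon_i},\qquad P(y_i,x_{i+1})\ge\frac1H.$$

**Early exits are missed:** Call stage $i$ *locked* if $i<m$ and $\lambda\varepsilon_i\ge4$. The locked stages are $1,\dots,k-1$ for some $1\le k\le m$. Both choices of $\varphi$ have derivative at least one on $(0,1]$, so

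$$\varphi(V(x_{i+1}))-\varphi(V(z_i))\ge(3L-1)\varepsilon_i/4.$$

Every move from $y_i$ other than the bypass leads to a value of at most $V(z_i)$. At a locked stage, these moves therefore have total probability at most $He^{-(3L-1)}\le e/H^2$ under $\pi_\lambda$.

Hence, with probability at least $1-e/H$, no move $y_i\to z_i$ at a locked stage occurs in the first $H$ steps. On this event, reaching $g$ within $H$ steps requires the crossing $x_i\to y_i$ for every $i\le k$.

**Later crossings are slow:** Consider the stages with $k/2\le i\le k$, of which there are at least $k/2$. If $k<m$, they satisfy $\lambda\varepsilon_i<8$. We also have $\varphi(V(y_i))-\varphi(V(x_i))\le\varepsilon_i$. Comparing with the loop shows that a step from $x_i$ makes the crossing with probability at most

$$p=\frac{16e^8}{H\varepsilon_k}=\frac{80e^8kL^2}H.$$

If $k=m$, then $p\ge1$ and the same bound holds trivially. This case includes $\lambda=\infty$.

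The expected number of these crossings in $t\le H$ steps is at most $pt$. Markov's inequality gives

$$\mathbb P(T\le t)\le\frac eH+\frac{2pt}k=\frac eH+\frac{160e^8L^2t}H.$$

For $t=cH/\log^2H$ with $c$ small enough, this is at most $1/2$. □

*Remark.* For integer $H$, all transition probabilities are rational, so duplicating actions makes $\pi_0$ uniform. The residual policy chooses edges in proportion to $F$ and takes each exit with probability at least $1/3$. It therefore needs at most seven expected steps in this environment.

## S2 Proof of Theorem 3.2

Let $m=\lfloor H/128\rfloor$ and $b=4/H$. Define $\kappa>0$ by $2\cosh\kappa-2=b$, so that $\kappa^2\le b$ and $\kappa\sqrt H\to2$.

The cells are $(i,j)$ with $0\le i\le m$ and $0\le j\le\ell_i$, where we will choose $1\le\kappa\ell_i\le3$. Walls block horizontal moves except in row $j=0$. The goals are the cells $(i,\ell_i)$, and $s=(1,0)$. For large $H$, we have $n\le H^{3/2}$ and $d(s,G)\le2\sqrt H$.

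**Reducing to the spine:** Equation (1) reads $\sum_{y\sim x}(V(y)-V(x))=bV(x)$. Write $v_i=V(i,0)$. Solving along a tooth gives

$$V(i,j)=\frac{v_i\sinh(\kappa(\ell_i-j))+\sinh(\kappa j)}{\sinh(\kappa\ell_i)}.$$

Consequently $V(i,1)-v_i=q_{\ell_i}(v_i)+bv_i$, where

$$q_\ell(v)=f(v,\kappa\ell)\sinh\kappa-\frac{bv}2,\qquad f(v,z)=\frac{1-v\cosh z}{\sinh z}.$$

The function $q_{\ell_i}$ is affine, with slope $-\alpha_i\le-\kappa$. Put $\Delta_i=v_i-v_{i-1}$ for $1\le i\le m$, and $\Delta_0=\Delta_{m+1}=0$. The equation on the spine becomes

$$\Delta_i-\Delta_{i+1}=q_{\ell_i}(v_i). \tag{5}$$

**Choosing the teeth:** Our target values are $\bar v_i=1/4+8bi\in[1/4,1/2]$. Their increments are $\bar\Delta_i=8b$ for $1\le i\le m$, and we put $\bar\Delta_0=\bar\Delta_{m+1}=0$.

For $v\in[1/4,1/2]$, we have $f(v,1)>0.19$ and $f(v,3)<-0.15$. Also $|\partial_zf|=(\cosh z-v)/\sinh^2z<1.2$ for $z\ge1$. Thus, for large $H$, the values $q_\ell(v)$ pass from above $\kappa/10$ to below $-\kappa/10$ in steps of at most $2b$ as $\ell$ runs over the allowed integers. In particular, they approximate every number in $[-9b,9b]$ to within $b$.

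Starting from $F_0=0$, we can therefore choose $\ell_0,\dots,\ell_m$ in turn so that

$$F_{i+1}:=F_i-q_{\ell_i}(\bar v_i)\quad\text{satisfies}\quad|F_{i+1}-\bar\Delta_{i+1}|\le b.$$

**Controlling the rounding error:** Put $e_i=v_i-\bar v_i$ and $\psi_i=\Delta_i-F_i$. Then $\psi_0=0$ and $|\psi_{m+1}|\le b$. By (5) and the definitions,

$$\psi_{i+1}-\psi_i=\alpha_ie_i\quad(0\le i\le m),\qquad e_i-e_{i-1}=\psi_i+F_i-\bar\Delta_i\quad(1\le i\le m).$$

If $\psi$ attains its maximum at some $1\le i\le m$, the first identity gives $e_i\le0\le e_{i-1}$. The second then gives $\psi_i\le b$. The same argument at a minimum shows that $|\psi_i|\le b$ for all $i$. Hence $|\Delta_i-\bar\Delta_i|\le2b$ and $|e_i|\le2b/\kappa$. In particular, $V(s)\ge1/5$ for large $H$.

**The greedy policy:** At $(i,0)$ with $1\le i<m$, moving right gains at least $6b$. Moving up gains $\Delta_i-\Delta_{i+1}+bv_i\le5b$, and the other moves gain nothing. The greedy policy therefore walks to $(m,0)$, and $T\ge m$.

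**The hindsight policy:** Under $\pi_0$, the squared row index increases by at most $1/2$ per step in expectation before time $T$. Every goal has row index at least $1/\kappa$, so optional stopping gives $\mathbb P^{\pi_0}_s(T\le t)\le\kappa^2t/2\le2t/H$.

A path stopped at $G$ has likelihood ratio $\gamma^T/V(s)\le5$ under $\pi^{\rm hs}$ relative to $\pi_0$. Thus $\mathbb P_s^{\pi^{\rm hs}}(T\le H/20)\le1/2$, and the expected time is at least $H/40$. □

## S3 Proof of Theorem 4.8

The first inequality is Lemma 4.7. For the second, translate so that $g$ is the identity. Write $\nu=\nu_g$ and $\bar d=\sum_s\nu(s)d(s,g)$. Define

$$(f*k)(x)=\sum_yf(y)k(y^{-1}x),\qquad\|\nabla f\|=\frac1A\sum_{x,a}|f(xa)-f(x)|.$$

Then $B_g=\frac H2\|\nabla\nu\|$ and $\|\nabla(f*k)\|\le\|f\|_1\|\nabla k\|$.

Let $k_t=e^{-t(I-P)}1_g$ be the heat kernel. It satisfies $e^{-t(I-P)}f=f*k_t$ and $k_t(x^{-1})=k_t(x)$. Inverting (3) on functions of mean zero gives

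$$H\Big(\nu-\frac1n\Big)=2\int_0^\infty(1_g-\nu)*k_t*k_t\,dt.$$

Therefore

$$B_g\le\int_0^\infty\|(1_g-\nu)*k_t\|_1\,\|\nabla k_t\|\,dt. \tag{6}$$

Put $\theta_a(t)=\sum_x|k_t(xa)-k_t(x)|$. By inversion symmetry, $\theta_a(t)=\|k_t-1_a*k_t\|_1$. Telescoping along a shortest word for $s$ and averaging over $s\sim\nu$ gives

$$\|(1_g-\nu)*k_t\|_1\le\bar d\,\max_a\theta_a(t).$$

Let $S(t)$ be the entropy of $k_t$. Pinsker's inequality, ${\rm KL}(p\|q)\ge\frac12\|p-q\|_1^2$ [10], gives for $t>0$

$$S'(t)=\frac1A\sum_{a,x}k_t(x)\log\frac{k_t(x)}{k_t(xa)}\ge\frac1{2A}\sum_a\theta_a(t)^2.$$

Hence $\max_a\theta_a(t)\le\sqrt{2AS'(t)}$ and $\|\nabla k_t\|\le\sqrt{2S'(t)}$. Substituting into (6) and using $\int_0^\infty S'(t)\,dt=\log n$ proves the theorem. □

## S4 Proof of Theorem 4.9

Write $p={\rm Res}_\tau[\pi^{\rm hs}]$ and $q={\rm Res}_\tau[\widehat\pi]$. Since $\tau>0$, the policy $p$ gives positive probability to every action. Unless marked otherwise, expectations are over a relabeled pair and a trajectory $x_0,a_0,x_1,\dots$ of $p$.

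**Error at one state:** Fix $x\ne g$. Let $U$ and $\widehat U$ be the entrywise square roots of $r_\tau[\pi^{\rm hs}]$ and $r_\tau[\widehat\pi]$, and let $\vartheta\in[0,\pi/2]$ be the angle between them. Then

$$D(p,q)=1-\cos\vartheta\le\sin^2\vartheta\le\frac{\|U-\widehat U\|_2^2}{\|U\|_2^2},\qquad\|U\|_2^2=Z_g(x).$$

Each coordinate map $r(z)=\tau z+(1-\tau)(z-\gamma\pi_0(a|x))_+$ is piecewise linear, with $0\le r'\le1$ and $r(z)\ge\tau z$. So $z\mapsto\sqrt{r(z^2)}$ is $\tau^{-1/2}$-Lipschitz on $[0,\infty)$. It follows that

$$Z_g(x)\,D(p,q)\le\frac2\tau\,D(\pi^{\rm hs},\widehat\pi).$$

**Error along a trajectory:** Let $\eta_j=D(p(\cdot|x_j,g),q(\cdot|x_j,g))$. The bound on visits in Lemma 4.7, averaged over $g$, gives

$$\eta:=\mathbb E\sum_{j<T}\eta_j\le\frac{2(H+1)}\tau\,{\rm err}(\widehat\pi). \tag{7}$$

**Changing measure:** Define

$$W_j=\prod_{i<\min(j,T)}\sqrt{\frac{q(a_i|x_i,g)}{p(a_i|x_i,g)}},\qquad\sigma=\min\big\{T,\ t,\ \inf\{j:W_j>2\}\big\}.$$

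The process $W_j^2$ is a martingale with mean one. On $\{j<T\}$, the conditional mean of $W_{j+1}$ is $W_j(1-\eta_j)$. Since $\sigma$ is bounded and $W_j\le2$ for $j<\sigma$,

$$\mathbb E(W_\sigma-1)^2=2(1-\mathbb EW_\sigma)=2\,\mathbb E\sum_{j<\sigma}W_j\eta_j\le4\eta.$$

We always have $W_t^2\ge1-2|W_\sigma-1|$. Indeed, if $W_\sigma\le2$ then $W_t=W_\sigma$, and otherwise the right side is negative. Therefore

$$\mathbb P^q(T\le t)=\mathbb E\big[W_t^21_{T\le t}\big]\ge\mathbb P^p(T\le t)-4\sqrt\eta.$$

Lemma 4.7 and Markov's inequality give $\mathbb P^p(T>t)\le(\tau H+B)/t$. Combining this with (7) and $4\sqrt2<6$ proves the theorem. □
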